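\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\Mc}{\mathsf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
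\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On Instance-Optimal Differentially Private Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privately estimating the top-$k$ subspace of points in $\R^d$ takes at least about $\sqrt d$ points in the worst case, and far fewer on some inputs. Tsfadia \cite{Tsf24} asked how to quantify the easiness of an input, and proposed two measures based on singular-value gaps. However, inputs with the same spectrum can have very different costs.

We give a measure that is nearly tight on \emph{every} input. Roughly, a sample is \emph{redundant} if some good solution stays within $\tilde O(1/\sqrt d)$ of its span when a logarithmic number of its points are deleted. We show that if any private algorithm succeeds with $m$ points, even one that knows the input distribution up to a rotation, then $m$-point samples are redundant. Our main theorem is the converse. A single private algorithm, which knows nothing about the input, succeeds with $m^{1+o(1)}\cdot\poly(k,\log d)$ points whenever $m$-point samples are redundant (for constant accuracy and inverse-polynomial input precision).

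For constant $k$, this determines the exponent of $d$ in the private sample complexity of every distribution. The results hold for every Lipschitz loss of $k$ linear measurements, convex or not. The algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} makes the ambient dimension expensive. By fingerprinting arguments \cite{BUV14}, even a rough private estimate of an average in $\R^d$ can take about $\sqrt d$ points. Many inputs are much cheaper, and we would like to know exactly which.

\paragraph{Example: a tight cluster.}
Suppose that all the points lie within a small distance $\gamma$ of an unknown unit vector. Then $\tilde\Theta(1+\gamma\sqrt d)$ points are necessary and sufficient for locating it privately to constant accuracy \cite{TCKMS22,PTU24}. This bound can be read without mentioning the diameter. Deleting a few of $m$ points moves their average by about $\gamma/m$. So $m\approx\gamma\sqrt d$ is the sample size at which a good answer stays within $1/\sqrt d$ of the span of the remaining points. We show that this reading is correct for all inputs.

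\paragraph{DP subspace estimation.}
Here the goal is a $k$-dimensional subspace that captures nearly as much of the data as the best one. Tsfadia \cite[Question 1.1]{Tsf24} asked for a measure of how easy an input is for this task. We study the following strong form of that question.

\begin{question}\label{q:main}
Which property of an individual input determines the number of points needed for DP subspace estimation? Can one algorithm attain this number on all inputs?
\end{question}

\subsection{Motivation: Beyond Singular Values}\label{sec:motivation}

The question in \cite{Tsf24} comes from private training. If the subspace near which the gradients lie can be found cheaply, then most of the noise can be projected away. A lower bound for a class of inputs does not say whether this is possible for the input at hand, and neither does the spectrum.

To see this, fix a unit vector $v$ and let $u$ be a uniformly random unit vector orthogonal to it. Let $\cD_1$ output $v$ or $u$, each with probability $1/2$, and let $\cD_2$ output $(v+u)/\sqrt2$. The two have the same second-moment matrix. Under $\cD_1$, a private histogram finds $v$ from a number of points that is independent of $d$. Under $\cD_2$, about $\sqrt d$ points are needed (Section~\ref{sec:implications}).

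\subsection{Subspace Estimation}

Data points lie on the unit sphere $\cS_d\subset\R^d$. A \emph{solution} is a matrix in $\cB=\{\Theta\in\R^{d\times k}:\norm{\Theta}\le1\}$, where $\norm{\cdot}$ is the spectral norm. A \emph{loss} is a $1$-Lipschitz function $f$ from the unit ball of $\R^k$ to $[0,1]$. For a distribution $\cD$ on $\cS_d$, let
\[
\risk_\cD(\Theta)=\E_{x\sim\cD}\,f(\Theta^\top x).
\]
A dataset $X\in(\cS_d)^n$ is identified with the uniform distribution on its rows.

Subspace estimation is the case $f(u)=(1-\norm u^2)/2$. Indeed, an orthonormal basis of a $k$-dimensional subspace is a solution, and every rank-$k$ projection $\Pi$ whose range contains the columns of $\Theta\in\cB$ satisfies $\Pi\succeq\Theta\Theta^\top$. So excess risk $\alpha/2$ amounts to an $\alpha$-useful projection in the sense of \cite{DTTZ14,Tsf24}. Other losses give, for example, norm-constrained linear classification and projection pursuit. We fix an arbitrary loss throughout.

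\subsection{Prior Works}

For constant accuracy, the worst-case cost of subspace estimation is $\tilde\Theta(k\sqrt d)$ points \cite{DTTZ14}. It drops to $\tilde O(k)$ for well-spread points that lie exactly in a $k$-dimensional subspace \cite{SS21,AL22}, and it is independent of $d$ for Gaussians with a very large eigenvalue gap \cite{SS21}.

The closest work to ours is \cite{Tsf24}. It considers datasets with $\sigma_k^2=\Omega(n/k)$ and the two gaps $\gamma_1=(\sum_{i>k}\sigma_i^2)^{1/2}/\sigma_k$ and $\gamma_2=\sigma_{k+1}/\sigma_k$. For the first, it places the cost between $\tilde\Omega(\gamma_1\sqrt{kd})$ and $\tilde O(k+\gamma_1k^2\sqrt d)$. For the second, when it is small enough, the bounds are $\tilde\Omega(\gamma_2k\sqrt d)$ and $\tilde O(k+\gamma_2^2k^3d)$.

Sharp rates are known for private PCA in several stochastic models \cite{LKJO22,CXZ24,DS26}, and there are guarantees in terms of coherence \cite{dN25,NEN26}. For Gaussian mean estimation, the dimension can be avoided when the covariance is known \cite{DJYZZ24}, but in general not when it is unknown \cite{GLSUZ26}. The lower bounds in these works concern worst cases over classes or specific families of inputs. We are not aware of earlier matching bounds for arbitrary inputs.

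\subsection{Defining Estimators for a Single Input}

An algorithm that knows $\cD$ needs no data. We therefore let it know everything about $\cD$ except its orientation. We also ask it to tolerate round-off errors of size $\zeta\in(0,1]$. Our bounds depend only on $\log(1/\zeta)$, so one may think of $\zeta=d^{-100}$.

\begin{definition}[$(\cD,r,\zeta)$-estimator]\label{def:estimator}
A mechanism $\Mc\colon(\cS_d)^m\to\cB$ is a $(\cD,r,\zeta)$-estimator if the following holds for every orthogonal matrix $U$. Draw $m$ independent points from the rotated distribution $U\cD$, move each of them within $\cS_d$ by at most $\zeta$ in an arbitrary way, and run $\Mc$ on the result. Then with probability at least $0.9$, the output $\Theta$ has $\risk_{U\cD}(\Theta)\le r$.
\end{definition}

Such a mechanism may be designed for this one $\cD$, but it must be private on all datasets.

\subsection{Quantifying Easiness -- Our Approach}

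We say that $\theta\in\R^d$ is \emph{$(\gamma,\zeta)$-spanned} by points $(x_i)$ if $\norm{\theta-\sum_ic_ix_i}\le\gamma$ for some coefficient vector with $\norm c\le1/\zeta$. For a sample size $m$, we always write
\[
t=\lceil\log_2(mk)\rceil+15 .
\]

\begin{definition}[Redundancy]\label{def:red}
A sample $T$ of $m$ points is \emph{$(r,\gamma,\zeta)$-redundant for $\cD$} if for every partition of $T$ into groups of at most $t$ points, there is $\Theta\in\cB$ such that:
\begin{enumerate}
\item $\risk_\cD(\Theta)\le r$, and
\item for every group $G$, every column of $\Theta$ is $(\gamma,\zeta)$-spanned by $T\setminus G$.
\end{enumerate}
The \emph{redundancy threshold} $\red(\cD,r,\zeta)$ is the least $m\ge1$ for which $T\sim\cD^m$ is $(r,\,t^2/\sqrt d,\,\zeta)$-redundant for $\cD$ with probability at least $1/2$.
\end{definition}

In particular, $T$ is redundant if one good solution survives every deletion of $t$ points. The definition does not refer to privacy. The solution may depend on $T$ in any way, and the solutions for different samples need not be close to each other.

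\subsubsection{Our Upper Bound}

\begin{theorem}[Redundancy is sufficient]\label{thm:upper}
There is an absolute constant $C$ such that for all $n,k,d$ with $n\ge2$, and all $\eps,\delta,\alpha,\zeta\in(0,1]$, there is an $(\eps,\delta)$-DP mechanism $\Mc^*\colon(\cS_d)^n\to\cB$ with the following guarantees. Let $r\ge0$, and let $m\ge1$ satisfy
\begin{equation}\label{eq:conditions}
n\ \ge\ m\cdot\frac{k^{2.5}}{\alpha^3\eps}\cdot\Big(2^{\sqrt{\log_2n}}\,\log_2\frac{nd}{\zeta\delta}\Big)^{C}
\qquad\text{and}\qquad
d\ \ge\ \frac{Ckt^4m}{\alpha^2}.
\end{equation}
\begin{enumerate}
\item Let $X\in(\cS_d)^n$ be any dataset. If a uniformly random set of $m$ of its rows is $(r,\,2t^2/\sqrt d,\,\zeta)$-redundant for $X$ with probability at least $0.1$, then $\risk_X(\Mc^*(X))\le r+\alpha$ with probability at least $0.95$.
\item If $\red(\cD,r,\zeta)\le m$, then $\Mc^*$ is a $(\cD,\,r+3\alpha,\,\zeta/d)$-estimator.
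\end{enumerate}
\end{theorem}

The mechanism does not depend on $m$, $r$ or $\cD$, and the first guarantee is distribution-free. For subspace estimation, the condition on $d$ is no real restriction once $d\ge\poly(k/\alpha)$, since $\poly(k/\alpha)\cdot\tilde O(\sqrt d)$ points always suffice \cite{DTTZ14}.

\subsubsection{Our Lower Bound}

\begin{theorem}[Redundancy is necessary]\label{thm:lower}
Let $m\le d/4$, let $d\ge800k/\alpha^2$, and let $\delta\le8^{-t}=\Theta((mk)^{-3})$. If there is a $(1,\delta)$-DP $(\cD,r,\zeta)$-estimator that uses $m$ points, then $\red(\cD,r+\alpha,\zeta)\le m$.
\end{theorem}

\subsubsection{Implications}\label{sec:implications}

Together, the two theorems answer Question~\ref{q:main}.

\begin{corollary}[Instance optimality]\label{cor:main}
Let $m$ satisfy \eqref{eq:conditions}. For every $\cD$ and $r$, if some $(1,8^{-t})$-DP mechanism on $m$ points is a $(\cD,r,\zeta)$-estimator, then $\Mc^*$ is a $(\cD,\,r+4\alpha,\,\zeta/d)$-estimator.
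\end{corollary}

For constant $k,\alpha,\eps$ and for $\zeta,\delta\ge1/\poly(d)$, it suffices to take
\[
n=m\cdot2^{O(\sqrt{\log m})}\cdot\poly(\log d).
\]
So an algorithm tailored to one distribution can save only a subpolynomial factor over $\Mc^*$. Up to the stated slack in risk and precision, a polynomial dependence on $d$ is unavoidable exactly when the redundancy threshold has one, and the exponents agree.

The threshold is often simple to estimate. The following examples are for subspace estimation with $k=1$, top direction $v$, and a small constant excess risk.
\begin{itemize}
\item \emph{A rare cluster.} If a $p$ fraction of the mass lies within a small distance $\gamma$ of $v$, then averaging these points shows that $\red=\tilde O((1+\gamma\sqrt d)/p)$. The rest of the distribution is irrelevant. This covers $\cD_1$.
\item \emph{Coincidences.} Let $x=(v\pm u_j)/\sqrt2$, with a random sign and a random $j\in[K]$, where $v,u_1,\dots,u_K$ are orthonormal. No point is close to $v$, but two points with the same $j$ and opposite signs span it. By the birthday bound, $\red=\tilde O(\sqrt K)$, which is far below the rank.
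\item \emph{The distribution $\cD_2$.} For $m\ll d$, the singular values of the sample are at least $1/2$ with high probability. With the partition into singletons and tolerance $\gamma=t^2/\sqrt d$, this forces all coefficients to be at most $4\gamma$. Then $|\ip{\theta,v}|=O(m\gamma)$, so $\red=\tilde\Omega(\sqrt d)$.
\end{itemize}

\subsection{Other Related Work}

Instance optimality under DP is often defined by comparison with nearby datasets or with subsets of the input \cite{AD20,HLY21,DKSS23}. Our benchmark is closer to that of \cite{VV16} in distribution learning, where the competitor knows the distribution up to a relabeling. In the exact algebraic setting, Moran and Yan \cite{MY26} privately PAC learn subspaces with a sample size linear in their dimension. Here we have to handle approximate spans and to control the norm of the output.

\subsection{Limitations and Future Directions}

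Our results concern sample complexity only. The mechanism enumerates exponentially many objects, and we did not optimize the constant $C$. Whether an efficient algorithm can be instance-optimal is open. The factor $k^{2.5}/\alpha^3$ makes the characterization nearly tight only for small $k$ and $1/\alpha$, and we do not claim that the dependence on $\eps$ is optimal. We do not know whether $2^{O(\sqrt{\log n})}$ can be replaced by a polylogarithmic factor, or whether the dependence on $\zeta$ can be removed.

\subsection{Paper Organization}

Section~\ref{sec:tech} outlines the proofs, and Section~\ref{sec:prelim} collects standard tools. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Techniques}\label{sec:tech}

\subsection{Upper Bound}

The algorithms of \cite{SS21,Tsf24} use sample-and-aggregate \cite{NRS07}, which needs independent samples to give nearly the same answer. Redundancy does not provide this. Even for a tight cluster, the averages of two independent samples are about $\sqrt m$ times farther apart than those of two neighboring samples. We take a different route.

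\paragraph{Noise first, then a discrete search.}
Let $\cA$ be a set of vectors, called \emph{atoms}, each of which is hidden by a Gaussian noise $\xi$. Give each atom a small number $\beta$ of possible coefficients, and search for a good point of the form $\xi+\sum_ac_aa$. Fixing the coefficient of one atom only shifts $\xi$. So adding an atom increases the probability of an event by a factor of $O(\beta)$ at most, whatever the objective of the search is. If the atoms come from a Poisson process whose intensity changes by much less than $1/\beta$ when a row changes, the result is private.

Noise is added before optimization, as in objective perturbation \cite{CMS11}, but no convexity is needed. The noise has a data-dependent covariance, as in \cite{BGSUZ21,BHS23}, and can be enormous. The search cancels it, using layers of atoms with finer and finer coefficients.

\paragraph{A stable geometry.}
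It remains to find the atoms and the covariance $\Sigma$. We choose $\Sigma$ so that, after whitening by it, the span of a random subsample captures little of any fixed direction. It solves a fixed-point equation that adapts Tyler's estimator \cite{Tyl87} from points to random spans, and has the form of a matrix power mean \cite{LP12}. As with Lewis weights \cite{CP15}, an exponent below $1$ makes the fixed point well behaved. We prove that it is stable in trace norm on every dataset.

\paragraph{Clusters.}
Multiples of single rows do not suffice as atoms, as the example of coincidences shows. Our main structural lemma says that in the geometry of $\Sigma$, a random subsample of \emph{any} dataset splits into small clusters whose spans are jointly almost orthogonal. The proof views the clusters as a polymer model \cite{KP86}, and uses decoupling as in the study of random subdictionaries \cite{Tro08}. A solution that survives the deletion of each cluster is then a sum of short vectors, one from each cluster. We draw the atoms from the spans of clusters. A contraction argument in the style of \cite{Tal90} spreads the solution over many more clusters than the subsample contains, so that each atom carries a tiny part of it.

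\subsection{Lower Bound}

After a random rotation, the output of a mechanism is isotropic outside the span of its input. So without a group $G$, the output has length $\tilde O(1/\sqrt d)$ in the directions that only $G$ contributes. By group privacy, the same holds when $G$ is present. This is a tracing argument in the tradition of \cite{BUV14,DTTZ14}, with the rotation in place of a fingerprinting code. The isotropy of unseen directions is also used, for Gaussian data, in \cite{GLSUZ26}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite (PSD) order, and $\norm{\mu}_1$ for the total variation norm of a signed measure. A \emph{$p$-sample} of a set contains each element independently with probability $p$. For $\eta\in(0,1)$, the map $A\mapsto A^\eta$ preserves the PSD order, $A\mapsto A^{\eta-1}$ reverses it, and $A\mapsto\tr A^\eta$ is concave \cite{Bha97}.

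\subsection{Differential Privacy}

Two distributions $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$. A mechanism is \emph{$(\eps,\delta)$-DP} if its outputs are $(\eps,\delta)$-close on datasets that differ in one row. A chain of $j$ steps, each $(\eps,\delta)$-close, has $(j\eps,je^{j\eps}\delta)$-close endpoints.

\begin{fact}[Exponential mechanism \cite{MT07}]\label{fact:exp}
Choose one of $K$ candidates $c$ with probability proportional to $e^{-s\ell(c)}$. Then $\ell(c)\le\min\ell+\ln(100K)/s$ with probability at least $0.99$. Changing all values of $\ell$ by at most $1/n$ changes each probability by a factor of at most $e^{2s/n}$.
\end{fact}

\begin{fact}\label{fact:gauss}
(a) If $a^\top\Sigma^{-1}a\le1/(4\ln(2/\delta))$, then $\cN(0,\Sigma)$ and $\cN(a,\Sigma)$ are $(1,\delta)$-close.
(b) If $0\prec\Sigma_0\preceq\Sigma_1$ and $\tr(\Sigma_0^{-1}\Sigma_1-I)\le s$, then $\cN(0,\Sigma_0)$ and $\cN(0,\Sigma_1)$ are $(2s\ln(2/\delta),\delta)$-close.
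\end{fact}
\begin{proof}
Part (a) is the Gaussian mechanism \cite{DR14}. In (b), the log-ratio of the second density to the first lies between $-s/2$ and $Z/2$, where $Z=x^\top(\Sigma_0^{-1}-\Sigma_1^{-1})x$. Under $\cN(0,\Sigma_1)$, $Z$ is a sum of $\chi^2_1$ variables with nonnegative weights of total at most $s$. By Jensen's inequality $\E e^{Z/(4s)}\le\sqrt2$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Concentration Bounds}

\begin{fact}[Matrix Chernoff \cite{Tro12}]\label{fact:chernoff}
Let $Z$ be a sum of independent PSD $D\times D$ matrices, each of norm at most $R$. Then for all $u\ge0$, and all $\kappa\ge0$ with $\E Z\succeq\kappa I$,
\[
\Pr\big[\norm Z>2\norm{\E Z}+Ru\big]\le De^{-u},
\qquad
\Pr\big[\lambda_{\min}(Z)<\kappa/2\big]\le De^{-\kappa/(8R)}.
\]
\end{fact}

By taking limits, these bounds and Bernstein's inequality also hold for sums over a Poisson process. A deterministic PSD summand of any norm is allowed, since it can be split into small pieces.

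The next fact follows from symmetrization, the comparison of Rademacher and Gaussian averages, and the Sudakov--Fernique inequality \cite{LT91}.

\begin{fact}[Contraction]\label{fact:contraction}
Let $A_i$ be finitely many independent bounded random linear maps, let $F_i$ be $1$-Lipschitz real functions, and let $\omega_i$ be independent standard Gaussian vectors. Then, with suprema over any compact set,
\[
\E\sup_u\sum_i\big(F_i(A_iu)-\E F_i(A_iu)\big)\le\sqrt{2\pi}\;\E\sup_u\sum_i\ip{\omega_i,A_iu}.
\]
\end{fact}

A \emph{hard-core model} with activities $z_G\le1$ is a random independent set $\cC$ in a finite graph, chosen with probability proportional to $\prod_{G\in\cC}z_G$.

\begin{fact}\label{fact:hardcore}
A hard-core model can be coupled with a superset that contains each $G$ independently with probability $z_G$.
\end{fact}
\begin{proof}
Given the status of all other vertices, $G$ is present with probability $0$ or $z_G/(1+z_G)$. So when the vertices are revealed one at a time, each conditional probability is at most $z_G$.
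\end{proof}

\section{Upper Bound}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Let $C_0$ be a large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on it. Set
\begin{gather*}
L=\log_2\frac{nd}{\zeta\delta},\qquad h=\lceil\sqrt{\log_2n}\,\rceil,\qquad g=2^h,\qquad Q=\lceil C_0gL\rceil,\qquad W=\lceil\sqrt k/\alpha\rceil,\\
\tau=\frac1Q,\qquad\Gamma=Q^6,\qquad q=\frac{\eps}{Q^{52}kW^3},\qquad z=\frac q{1-q}.
\end{gather*}
For a large enough $C$, condition \eqref{eq:conditions} gives $qn\ge100m$. If $qn<100$, the theorem asks for no utility and $\Mc^*$ outputs $0$. So we assume $qn\ge100$, and in particular $Q^{52}kW^3\le n$.

We make the rows linearly independent by padding them. Let $D=d+n$, let $\zeta_0=\zeta/\sqrt d$, and let
\[
\tilde x_i=(x_i,\zeta_0e_i)\in\R^D,
\]
where $e_i$ is the $i$th standard basis vector of $\R^n$. For $T\subseteq[n]$, the matrix $\tX_T$ has the rows $(\tilde x_i)_{i\in T}$. Thus $\zeta_0^2I\preceq\tX_T\tX_T^\top\preceq2nI$. The map $\pi\colon\R^D\to\R^d$ keeps the first $d$ coordinates.

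The privacy proof compares $X$ with a dataset that misses one row. For this reason, Sections~\ref{sec:geometry}--\ref{sec:atoms} work with an arbitrary set of rows $\cI\subseteq[n]$. They assume nothing about the data.

\subsection{A Stable Geometry}\label{sec:geometry}

Given $\Sigma\succ0$, let $V_T=\Span\{\Sigma^{-1/2}\tilde x_i:i\in T\}$, and let $\Pi_T$ be the orthogonal projection onto $V_T$. Its rank is $|T|$.

\begin{lemma}\label{lem:geometry}
There is a matrix $\Sigma$, determined by the rows in $\cI$, with the following properties.
\begin{enumerate}
\item $I\preceq\Sigma\preceq(3n/\zeta_0^2)I$.
\item If $T$ is a $q$-sample of $\cI$, then $\frac\Gamma2\,\E\,\Pi_T\preceq I\preceq\Sigma^{-1}+2\Gamma\,\E\,\Pi_T$.
\item If $\Sigma_-$ is the matrix for $\cI\setminus\{i\}$, then $\Delta=\Sigma^{1/2}\Sigma_-^{-1}\Sigma^{1/2}-I$ is PSD and $\tr\Delta\le Q^7q$.
\end{enumerate}
\end{lemma}
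\begin{proof}
Let $\eta=1/\log_2(2n/\zeta_0^2)$, so that $1/\eta\le3L$. For $\Sigma\succ0$, put $K_T=\tX_T\Sigma^{-1}\tX_T^\top$ and define
\begin{equation}\label{eq:fixed}
\Phi(\Sigma)=I+\Gamma\,\E\big[\tX_T^\top K_T^{\eta-1}\tX_T\big]
=I+\Gamma\,\Sigma^{1/2}\,\E\big[(\Sigma^{-1/2}\tX_T^\top\tX_T\Sigma^{-1/2})^\eta\big]\,\Sigma^{1/2}.
\end{equation}
The two forms agree because $Y^\top(YY^\top)^{\eta-1}Y=(Y^\top Y)^\eta$ when $Y$ has independent rows. The first form shows that $\Phi$ is increasing in $\Sigma$. The second shows that it is increasing in $\cI$.

Iterating $\Phi$ from $I$ gives an increasing sequence. We claim that each iterate equals $I+\tX_\cI^\top R\tX_\cI$ for some $0\preceq R\preceq\zeta_0^{-2}I$. For a matrix of this form,
\[
K_\cI=\big((\tX_\cI\tX_\cI^\top)^{-1}+R\big)^{-1}\succeq(\zeta_0^2/2)I .
\]
The same bound holds for each principal submatrix $K_T$, so $K_T^{\eta-1}\preceq2\zeta_0^{-2}I$. The next value of $R$ is $\Gamma\,\E K_T^{\eta-1}$, where $K_T^{\eta-1}$ is padded with zeros. It is at most $2\Gamma q\zeta_0^{-2}I\preceq\zeta_0^{-2}I$, which proves the claim.

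Hence the iterates converge to a fixed point $\Sigma$ that satisfies item 1. The eigenvalues of each $K_T$ lie in $[\zeta_0^2/2,2n]$, so their $\eta$th powers lie in $[1/2,2]$. The matrix in the last expectation of \eqref{eq:fixed} therefore lies between $\Pi_T/2$ and $2\Pi_T$. Multiplying $\Sigma=\Phi(\Sigma)$ by $\Sigma^{-1/2}$ on both sides gives item 2.

For item 3, monotonicity gives $\Sigma_-\preceq\Sigma$, so $J=\Sigma_-^{-1}-\Sigma^{-1}$ is PSD. Let $\psi(A)=\Gamma\,\E\tr(\tX_TA\tX_T^\top)^\eta$, and define $\psi_-$ in the same way for $\cI\setminus\{i\}$. The traces of the two whitened fixed-point equations read
\[
D=\tr\Sigma^{-1}+\psi(\Sigma^{-1})=\tr\Sigma_-^{-1}+\psi_-(\Sigma_-^{-1}).
\]
By eigenvalue interlacing, adding $i$ to $T$ increases $\tr K_T^\eta$ by at most $2$. Hence $\psi(\Sigma^{-1})\le\psi_-(\Sigma^{-1})+2\Gamma q$. The function $\psi_-$ is concave, and by \eqref{eq:fixed} its gradient at $\Sigma_-^{-1}$ is $\eta(\Sigma_--I)$. Therefore
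\[
\tr J=\psi(\Sigma^{-1})-\psi_-(\Sigma_-^{-1})\le2\Gamma q-\eta\tr\big((\Sigma_--I)J\big).
\]
Since $(1-\eta)\tr J\ge0$, we get
\[
\tr(I-\Sigma_-\Sigma^{-1})=\tr(\Sigma_-J)\le2\Gamma q/\eta\le Q^7q/2 .
\]
Each eigenvalue $s$ of $I-\Sigma_-\Sigma^{-1}$ thus lies in $[0,1/2]$, and the corresponding eigenvalue of $\Delta$ is $s/(1-s)\le2s$.
\end{proof}

From now on, $V_T$ and $\Pi_T$ refer to this $\Sigma$.

\subsection{Key Property: Samples Split into Clusters}\label{sec:clusters}

Define the \emph{cohesion} of a nonempty set $G\subseteq\cI$ by $\chi(G)=1$ if $|G|=1$, and otherwise by
\[
\chi(G)=\max_{G=A\sqcup B,\ A,B\ne\emptyset}\ \min\big\{\chi(A),\ \chi(B),\ \norm{\Pi_A\Pi_B}\big\}.
\]
Here $\norm{\Pi_A\Pi_B}$ is the largest cosine between a vector of $V_A$ and a vector of $V_B$. For $s\in(0,1]$, an \emph{$s$-cluster} is a set with $\chi(G)\ge s$. Two sets are \emph{$s$-separated} if $\norm{\Pi_A\Pi_B}<s$. Separated sets are disjoint.

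\begin{lemma}\label{lem:partition}
Every $T\subseteq\cI$ has a unique partition $\cC_s(T)$ into pairwise $s$-separated $s$-clusters. If $T$ is a $p$-sample with $p\le1/2$, then $\cC_s(T)$ is a hard-core model on the $s$-clusters, with activities $(p/(1-p))^{|G|}$, in which two clusters are adjacent when they are not $s$-separated.
\end{lemma}
\begin{proof}
To obtain such a partition, start from singletons and merge two parts as long as they are not separated.

In any such partition, every $s$-cluster $G\subseteq T$ lies within one part. Indeed, split $G=A\sqcup B$ as in the definition of $\chi$. By induction, $A\subseteq A'$ and $B\subseteq B'$ for some parts $A',B'$. Then $\norm{\Pi_{A'}\Pi_{B'}}\ge\norm{\Pi_A\Pi_B}\ge s$, so $A'=B'$. This proves uniqueness.

Thus $T\mapsto\cC_s(T)$ is a bijection onto the families of pairwise separated clusters. The probability of $T$ is proportional to $(p/(1-p))^{|T|}$, which gives the second claim.
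\end{proof}

Let $\cH$ be the family of $\tau$-clusters of size at most $2g$. Put $S=\sum_{G\in\cH}z^{|G|}\Pi_G$ and $\lambda=\norm S$.

\begin{lemma}\label{lem:counting}
The following bounds hold.
\begin{enumerate}
\item $\sum_{G\in\cH:\,i\in G}z^{|G|}\le2q$ for every $i$. Consequently, $\sum_{G\in\cH}|G|\,z^{|G|}\le2qn$.
\item $\lambda\le100L/\Gamma$.
\item $\sum_{G\in\cH:\,|G|>g}z^{|G|}\le\Gamma^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ be a $q$-sample, let $\cC=\cC_\tau(T)$, and fix $G\in\cH$. By Lemma~\ref{lem:partition},
\[
\Pr[G\in\cC]=z^{|G|}\cdot\Pr[\text{every part of $\cC$ is $\tau$-separated from }G].
\]
If some part is not separated from $G$, then $\tr(\Pi_T\Pi_G)\ge\tau^2$. By Lemma~\ref{lem:geometry}(2) and Markov's inequality, this has probability at most $4g/(\Gamma\tau^2)\le1/2$. Hence $z^{|G|}\le2\Pr[G\in\cC]$. Summing over the sets $G$ that contain $i$ gives item 1.

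The same inequality gives $S\preceq2\,\E H$, where $H=\sum_{G\in\cC\cap\cH}\Pi_G$. We always have $H\preceq\norm H\,\Pi_T$ and $\norm H\le n$. By Facts~\ref{fact:hardcore} and~\ref{fact:chernoff}, $\norm H\le2\lambda+10L$ except with probability $De^{-10L}\le1/(n\Gamma)$. So
\[
\lambda\le2\Big((2\lambda+10L)\cdot\frac2\Gamma+\frac1\Gamma\Big),
\]
which gives item 2.

Let $a_j$ be the sum of $z^{|G|}$ over $G\in\cH$ with $|G|>2^j$. By item 1, $a_{-1}\le2qn$. For $j\ge0$, each such $G$ splits into $A,B\in\cH$ with $|A|>2^{j-1}$ and $\tr(\Pi_A\Pi_B)\ge\tau^2$. For a fixed $A$, the sum of $z^{|B|}$ over these $B$ is at most
\[
\tr(\Pi_AS)/\tau^2\le2g\lambda/\tau^2\le1/Q .
\]
Therefore $a_j\le a_{j-1}/Q$. As $Q^h\ge2^{h^2}\ge n$, we obtain $a_h\le2q\le\Gamma^{-2}$.
\end{proof}

By construction, the parts of a sample are pairwise almost orthogonal. The next lemma shows that they are jointly so.

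\begin{lemma}\label{lem:key}
Let $p\le q$, let $T$ be a $p$-sample of $\cI$, and let $\cC=\cC_{3\tau}(T)$. With probability at least $1-2\Gamma^{-2}$, all parts of $\cC$ have size at most $g$, and
\begin{equation}\label{eq:orth}
\Big\lVert\sum_{G\in\cC}v_G\Big\rVert^2\ge\frac12\sum_{G\in\cC}\norm{v_G}^2\qquad\text{for all choices of }v_G\in V_G .
\end{equation}
\end{lemma}
\begin{proof}
A part of size greater than $g$ contains a $\tau$-cluster of size in $(g,2g]$: split it repeatedly and keep the larger piece. By Lemma~\ref{lem:counting}(3), $T$ contains such a cluster with probability at most $\Gamma^{-2}$.

Let $U_G$ be a matrix whose columns are an orthonormal basis of $V_G$. Let $Z$ be the block matrix, indexed by the parts of size at most $g$, with blocks $U_A^\top U_B$ for $A\ne B$ and zero diagonal blocks. It remains to show that $\Pr[\norm Z>1/2]\le\Gamma^{-2}$.

Color each part $1$ or $2$, independently and uniformly. Let $Z_{12}$ keep only the blocks in which $A$ has color $1$ and $B$ has color $2$. Then $Z=4\,\E[Z_{12}\mid T]$. Let $\cC_c$ consist of the parts of color $c$ and size at most $g$, and let $H_c=\sum_{G\in\cC_c}\Pi_G$. Then
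\[
\norm{Z_{12}}^2=\norm{H_1^{1/2}H_2H_1^{1/2}}\le n^2 .
\]

Set $u=10L$ and $R=2g\lambda+9\tau^2(u+g\ln n)$. By Facts~\ref{fact:hardcore} and~\ref{fact:chernoff}, except with probability $2De^{-u}$,
\begin{equation}\label{eq:color}
\norm{H_1}\le2\lambda+u
\qquad\text{and}\qquad
\sum_{A\in\cC_1}\min\{\norm{\Pi_A\Pi_B}^2,\,9\tau^2\}\le R\quad\text{whenever }1\le|B|\le g .
\end{equation}
For the second bound, the dominating independent sum has mean at most $\tr(S\Pi_B)\le g\lambda$, and we take a union bound over at most $n^g$ sets $B$.

Condition on all the parts of color $1$, and assume \eqref{eq:color}. The parts of color $2$ now form a hard-core model, with activities at most $z^{|B|}$, on the clusters $B$ that are $3\tau$-separated from every part of color $1$. For each such $B$ of size at most $g$,
\[
\norm{H_1^{1/2}\Pi_BH_1^{1/2}}=\norm{\Pi_BH_1\Pi_B}\le\sum_{A\in\cC_1}\norm{\Pi_A\Pi_B}^2\le R .
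\]
Applying the two facts again, except with probability $De^{-u}$,
\[
\norm{Z_{12}}^2\le2\lambda\norm{H_1}+Ru=O(gL^2/Q^2)\le1/256 .
\]
By Markov's inequality, $\Pr[\norm{Z_{12}}>1/16\mid T]\le1/(16n)$ for all $T$ outside an event of probability $48nDe^{-u}\le\Gamma^{-2}$. For these $T$, we have $\norm Z\le4(\frac1{16}+\frac1{16})=\frac12$.
\end{proof}

\subsection{The Distribution of the Atoms}\label{sec:atoms}

For $G\subseteq\cI$ with $1\le|G|\le g$, let
\[
y_G=z^{|G|}\cdot\min\big\{1,\ \max\{0,\ \chi(G)/\tau-2\}\big\},
\]
and let $y_G=0$ for all other sets. So $y_G=z^{|G|}$ for $3\tau$-clusters of size at most $g$, and $y_G=0$ outside $\cH$. Let $\nu_G$ be the uniform distribution on the ellipsoid $\{a\in\Span\{\tilde x_i:i\in G\}:a^\top\Sigma^{-1}a\le1\}$. Define
\[
\mu=\sum_Gy_G\,\nu_G,
\qquad
F=\Sigma^{-1}+\Gamma\sum_Gy_G\,\Pi_G .
\]
By Lemma~\ref{lem:counting}(1), the total mass of $\mu$ is at most $2qn$.

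\begin{lemma}\label{lem:atoms}
We have $F\succeq I/8$. If $\mu_-$ is the measure for $\cI\setminus\{i\}$, then $\norm{\mu-\mu_-}_1\le2Q^7q$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:key} with $p=q$. Inequality \eqref{eq:orth} says that the matrix $(U_G)_{G\in\cC}$ has squared singular values at least $1/2$. So it implies $\Pi_T\preceq2\sum_{G\in\cC}\Pi_G$. Since $\Pr[G\in\cC]\le y_G$ for $|G|\le g$, we get $\E\,\Pi_T\preceq2\sum_Gy_G\Pi_G+2\Gamma^{-2}I$. Lemma~\ref{lem:geometry}(2) now gives $(1-4/\Gamma)I\preceq4F$, which proves the first claim.

For the second claim, the sets that contain $i$ contribute at most $2q$. Fix a set $G$ that does not contain $i$. Let $\Delta$ be as in Lemma~\ref{lem:geometry}(3), and let $\Delta_G=\tr(\Pi_G\Delta)$. After whitening by $\Sigma$, the inner product of $\Sigma_-^{-1}$ becomes $\ip{u,v}+u^\top\Delta v$. For unit vectors $u,v\in V_G$ we have $|u^\top\Delta v|\le\Delta_G$, and their new squared norms lie in $[1,1+\Delta_G]$. So all cosines within $V_G$ change by at most $2\Delta_G$, and hence so does $\chi(G)$.

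It follows that $y_G$ changes by at most $2z^{|G|}\Delta_G/\tau$. Moreover $2\Delta_G\le\tau$, so both values of $y_G$ vanish unless $G\in\cH$. The new ellipsoid is contained in the old one, with volume ratio $\det(I+\Pi_G\Delta\Pi_G)^{-1/2}\ge1-\Delta_G/2$. So $\nu_G$ changes by at most $\Delta_G$ in norm. In total,
\[
\norm{\mu-\mu_-}_1\le2q+\frac3\tau\sum_{G\in\cH}z^{|G|}\Delta_G\le2q+\frac{3\lambda}\tau\tr\Delta\le2Q^7q .\qedhere
\]
\end{proof}

\subsection{The Algorithm}

Set $N=Q^{27}W^2$, $b=Q^{14}W$ and $\sigma=1/(Q^3W\sqrt d)$.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\begin{algo}[Mechanism $\Mc^*$]\label{alg:main}\normalfont
Input: a dataset $X\in(\cS_d)^n$.
\begin{enumerate}
\item Compute $\Sigma$ and $\mu$ for $\cI=[n]$.
\item For each column $l\in[k]$, draw $\xi_l\sim\cN(0,Q^2\sigma^2\Sigma)$. For each $l\in[k]$ and each layer $j\in\{0,\dots,Q\}$, draw a set of atoms $\cA_{l,j}\subset\R^D$ from the Poisson process with intensity $N\mu$. All draws are independent.
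\item An \emph{assignment} $c$ gives each atom $a\in\cA_{l,j}$ a coefficient $c_a\in\frac{2^{-j}\sigma}{b}\cdot\{-b,\dots,b\}$. Let $\Theta(c)$ be the point of $\cB$ that is nearest, in Frobenius norm, to the matrix whose $l$th column is
\[
\pi\Big(\xi_l+\sum_{j=0}^Q\ \sum_{a\in\cA_{l,j}}c_aa\Big).
\]
\item Choose $c$ with probability proportional to $\exp\big(-\frac{\eps n}{14}\risk_X(\Theta(c))\big)$, and output $\Theta(c)$.
\end{enumerate}
\end{algo}
\end{minipage}}
\end{center}

\subsection{Privacy}

\begin{lemma}\label{lem:privacy}
$\Mc^*$ is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
The output distribution depends on $X$ only through $\mu$, $\Sigma$ and the function $\risk_X$. Keep this function fixed for now, and denote the distribution by $P(\mu,\Sigma)$. Let $\mu_-,\Sigma_-$ correspond to $[n]\setminus\{i\}$, and let $\mu_0=\min\{\mu,\mu_-\}$. We show that consecutive terms in
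\begin{equation}\label{eq:chain}
P(\mu,\Sigma),\quad P(\mu_0,\Sigma),\quad P(\mu_0,\Sigma_-),\quad P(\mu_-,\Sigma_-)
\end{equation}
are $(\eps/7,\delta/20)$-close. Let $\delta_0=\delta/200$.

For the first pair, fix an event $E$. Let $P(E\mid\cA,\xi)$ be its probability given all the atoms and the noise vectors, and let $P(E\mid\cA)$ be the average over the noise. Add to some $\cA_{l,j}$ an atom $a$ with $a^\top\Sigma^{-1}a\le1$. Conditioned on $c_a=s$, Step 4 is distributed exactly as it would be without $a$ and with $\xi_l$ replaced by $\xi_l+sa$. Writing $\xi+sa$ for this shifted noise, we get
\[
P(E\mid\cA\cup\{a\},\xi)\le\sum_sP(E\mid\cA,\xi+sa).
\]
The sum has $2b+1$ terms, each with $|s|\le\sigma$. So each shift has Mahalanobis norm at most $1/Q$ with respect to the noise. Averaging over $\xi$ and using Fact~\ref{fact:gauss}(a),
\[
P(E\mid\cA\cup\{a\})\le\beta\,\big(P(E\mid\cA)+\delta_0\big),
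\qquad\text{where }\beta=e(2b+1)\le Q^{15}W .
\]
By induction, after adding $R$ atoms the probability is at most $\beta^R(P(E\mid\cA)+2\delta_0)$.

The atoms for $\mu$ consist of the atoms for $\mu_0$ together with an independent collection of extra atoms. By Lemma~\ref{lem:atoms}, the number $R$ of extra atoms is Poisson with mean
\[
p\le k(Q+1)N\cdot2Q^7q\le Q^{36}kW^2q .
\]
In particular, $p\beta\le\eps/Q$. Since $\Pr[R=0]=e^{-p}$ and $\E\beta^R\le e^{p\beta}$,
\[
e^{-p}\,P(\mu_0,\Sigma)(E)\le P(\mu,\Sigma)(E)\le e^{p\beta}\big(P(\mu_0,\Sigma)(E)+2\delta_0\big).
\]
This handles the first pair. The third pair is handled in the same way, with $\mu_-$ and $\Sigma_-$.

The middle pair differs only in the law of $(\xi_1,\dots,\xi_k)$. By Lemma~\ref{lem:geometry}(3), Fact~\ref{fact:gauss}(b) applies with $s=kQ^7q$, and $2s\ln(2/\delta_0)\le\eps/7$.

Now let $X$ and $X'$ differ in row $i$. They have the same $\mu_-$ and $\Sigma_-$. Follow \eqref{eq:chain} for $X$, replace $\risk_X$ by $\risk_{X'}$ using Fact~\ref{fact:exp}, and follow \eqref{eq:chain} backwards for $X'$. This takes seven steps, and $7e\delta/20\le\delta$.
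\end{proof}

\subsection{Utility}

We compare both redundant samples and the algorithm with the following convex set, which is determined by $X$:
\[
\cZ=\Big\{\pi\,\Sigma^{1/2}\sum_Gy_Gw_G\ :\ w_G\in V_G,\ \norm{w_G}\le Q^9/\sqrt d\Big\}.
\]

\subsubsection{Redundancy Puts a Good Solution Near \texorpdfstring{$\cZ$}{Z}}

\begin{lemma}\label{lem:inZ}
Under the assumptions of Theorem~\ref{thm:upper}(1), there is $\Theta\in\cB$ with $\risk_X(\Theta)\le r$ whose columns are all within $\alpha/(4\sqrt k)$ of $\cZ$.
\end{lemma}
\begin{proof}
Let $\gamma=2t^2/\sqrt d$, and note that $t\le L$. Let $T$ be a $p$-sample of $[n]$, where $p=50m/n\le q/2$, and let $\cC=\cC_{3\tau}(T)$. The activities of $\cC$ are at most $(p/q)^{|G|}z^{|G|}$. Define
\[
\phi(u)=Q^7\sum_Gy_G\norm{\Pi_Gu}+\sqrt m\,\norm{\Sigma^{-1/2}u}.
\]

\emph{Step 1.} We show that with probability at least $0.99$,
\begin{equation}\label{eq:embed}
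\sum_{G\in\cC:\,|G|\le g}\norm{\Pi_Gu}\le O(1)\cdot\phi(u)\qquad\text{for all }u\in\R^D .
\end{equation}
By Fact~\ref{fact:hardcore}, we may replace these parts by a family $\cF$ that contains each $G$ independently with probability $(p/q)y_G$. Let $\omega=\sum_{G\in\cF}\Pi_G\omega_G$, where the $\omega_G$ are independent standard Gaussian vectors. Fact~\ref{fact:contraction} gives
\[
\E\sup_{\phi(u)\le1}\sum_{G\in\cF}\norm{\Pi_Gu}\le1+\sqrt{2\pi}\;\E\sup_{\phi(u)\le1}\ip{\omega,u}.
\]
We expand $\ip{\omega,u}=\ip{F^{-1}\omega,Fu}$. Using $F\succeq I/8$, $\Sigma\succeq I$ and $\phi(u)\le1$,
\begin{align*}
\ip{\omega,u}&=\Gamma\sum_Gy_G\ip{\Pi_GF^{-1}\omega,\Pi_Gu}+\ip{\Sigma^{-1/2}F^{-1}\omega,\Sigma^{-1/2}u}\\
&\le\frac1Q\max_{|G|\le g}\norm{\Pi_GF^{-1}\omega}+\frac{8\norm\omega}{\sqrt m}.
\end{align*}
Given $\cF$, the vector $\omega$ is Gaussian with covariance $H=\sum_{G\in\cF}\Pi_G$. So the maximum ranges over at most $n^g$ Gaussian vectors, each of dimension at most $g$ and with covariance norm at most $64\norm H$. Fact~\ref{fact:chernoff} gives $\E\norm H=O(L)$, so the expected maximum is $O(L\sqrt g)\le Q$. By Lemma~\ref{lem:counting}(1), $\E\norm\omega^2\le(p/q)\cdot2qn=100m$. The expected supremum is therefore $O(1)$, and Markov's inequality gives \eqref{eq:embed}.

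\emph{Step 2.} By Lemma~\ref{lem:counting}(1), the probability that $\cC$ has a part of size in $(t,g]$ is at most $2^{-t}(p/q)\cdot2qn\le0.01$. Also $|T|\ge m$ with probability at least $0.99$. Given this, a uniformly random $m$-subset $T_0$ of $T$ is a uniformly random $m$-subset of $[n]$, and so it is redundant with probability at least $0.1$. We can therefore fix an outcome in which $T_0$ is redundant, all parts have size at most $\min\{t,g\}$, and both \eqref{eq:orth} and \eqref{eq:embed} hold.

\emph{Step 3.} Let $\Theta$ be the solution that Definition~\ref{def:red} provides for the partition of $T_0$ induced by $\cC$. Let $\theta$ be one of its columns. For every $G\in\cC$, $\theta$ is $(\gamma,\zeta)$-spanned by $T\setminus G$. Applying the same coefficients to the padded rows gives a vector $\theta_G\in\Span\{\tilde x_i:i\in T\setminus G\}$ with
\[
\norm{\theta_G-(\theta,0)}\le\gamma+\zeta_0/\zeta\le2\gamma .
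\]
Let $\tilde\theta$ be any one of the vectors $\theta_G$, and write $\Sigma^{-1/2}\tilde\theta=\sum_{G\in\cC}v_G$ with $v_G\in V_G$. The vector $\Sigma^{-1/2}(\tilde\theta-\theta_G)$ has norm at most $4\gamma$, and its component in $V_G$ is $v_G$. So \eqref{eq:orth} gives $\norm{v_G}\le6\gamma$ for all $G\in\cC$.

By \eqref{eq:embed}, it follows that $\ip{\Sigma^{-1/2}\tilde\theta,u}\le O(\gamma)\,\phi(u)$ for all $u$. Now $\phi$ is the support function of the compact convex set
\[
\Big\{\sum_Gy_Gw_G+\Sigma^{-1/2}v\ :\ w_G\in V_G,\ \norm{w_G}\le Q^7,\ \norm v\le\sqrt m\Big\}.
\]
Hence $\tilde\theta=\Sigma^{1/2}\sum_Gy_Gw_G+v$, with $\norm{w_G}=O(\gamma Q^7)\le Q^9/\sqrt d$ and $\norm v=O(\gamma\sqrt m)$. So $\theta$ is within $O(\gamma\sqrt m)$ of $\cZ$. By the second condition in \eqref{eq:conditions}, this is at most $\alpha/(4\sqrt k)$.
\end{proof}

\subsubsection{The Search Cancels the Noise}

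\begin{lemma}\label{lem:cancel}
Fix $\theta\in\cZ$ and $l\in[k]$. With probability at least $1-1/(100k)$, some choice of allowed coefficients satisfies
\[
\Big\lVert\theta-\pi\Big(\xi_l+\sum_{j=0}^Q\sum_{a\in\cA_{l,j}}c_aa\Big)\Big\rVert\le\frac\alpha{4\sqrt k}.
\]
\end{lemma}
\begin{proof}
We drop the index $l$ and write $\hat a=\Sigma^{-1/2}a$. Let $\theta=\pi\Sigma^{1/2}w$, where $w=\sum_Gy_Gw_G$ is as in the definition of $\cZ$. Call a probability \emph{negligible} if it is at most $\poly(n,d)\,e^{-\Omega(Q)}$. Since $Q\ge C_0\log_2(nd)$, a union of $\poly(n,d)$ events of negligible probability has probability at most $1/(100k)$.

Under $\nu_G$, the vector $\hat a$ is uniform in the unit ball of $V_G$, so $\E\,\hat a\hat a^\top=\Pi_G/(|G|+2)$. Let
\[
\kappa=\frac N{3g\Gamma}\ge Q^{20},\qquad H_j=\sum_{a\in\cA_j}\hat a\hat a^\top,\qquad F_j=H_j+\kappa\Sigma^{-1}.
\]
Then $\E F_j\succeq\kappa F\succeq(\kappa/8)I$, $\ \norm{\E H_j}\le N\lambda$, and $\E|\cA_j|\le2Nqn\le n/10$. By Fact~\ref{fact:chernoff}, except with negligible probability, every layer satisfies
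\begin{equation}\label{eq:layers}
F_j\succeq(\kappa/16)I,\qquad\norm{H_j}\le N,\qquad|\cA_j|\le n .
\end{equation}
Fix layers $1,\dots,Q$ that satisfy \eqref{eq:layers}. Layer $0$ and $\xi$ remain random.

In each layer $j$ we first choose real coefficients $c'_a$. We then round each of them, independently and without bias, to a neighboring multiple $c_a$ of $2^{-j}\sigma/b$. Since $b^2=NQ$, Hoeffding's inequality and $\norm{H_j}\le N$ give, for every fixed unit vector $u$ and all values of the $c'_a$,
\begin{equation}\label{eq:round}
\Pr\Big[\Big|\sum_{a\in\cA_j}(c'_a-c_a)\ip{\hat a,u}\Big|>2^{-j}\sigma\Big]\le2e^{-2Q}.
\end{equation}
We define residuals $\rho_0,\dots,\rho_Q\in\R^D$ such that, for every fixed unit vector $u$,
\begin{equation}\label{eq:flat}
|\ip{\rho_j,u}|\le Q^22^{-j}\sigma\quad\text{except with negligible probability.}
\end{equation}

\emph{Layer $0$ carries the signal.} For an atom $a$ drawn from $\nu_G$, let $c'_a=(|G|+2)\ip{\hat a,w_G}/N$. Then
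\[
|c'_a|\le\frac{3gQ^9}{N\sqrt d}\le\frac{Q^{13}W\sigma}N\le\frac\sigma Q,
\]
so the rounded coefficients are allowed. The sum $\sum_{a\in\cA_0}c'_a\hat a$ has expectation $w$. Its variance in any direction is at most $N\lambda\,(Q^{13}W\sigma/N)^2\le\sigma^2/Q$. By Bernstein's inequality, it deviates from $w$ by more than $\sigma$ in a fixed direction with negligible probability. Define
\[
\rho_0=w-\Sigma^{-1/2}\xi-\sum_{a\in\cA_0}c_a\hat a .
\]
As $\Sigma^{-1/2}\xi\sim\cN(0,Q^2\sigma^2I)$, this bound and \eqref{eq:round} give \eqref{eq:flat} for $j=0$.

\emph{Each layer $j\ge1$ cancels the previous residual.} For $a\in\cA_j$, let $c'_a=\ip{F_j^{-1}\hat a,\rho_{j-1}}$. By \eqref{eq:layers} and \eqref{eq:flat}, except with negligible probability,
\[
|c'_a|\le\frac{16}\kappa\cdot Q^22^{-(j-1)}\sigma\le2^{-j}\sigma,
\]
so the rounded coefficients are allowed. Let $\rho_j=\sum_{a\in\cA_j}(c'_a-c_a)\hat a$. It satisfies \eqref{eq:flat} by \eqref{eq:round}. By the definition of $F_j$,
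\[
\rho_{j-1}=F_jF_j^{-1}\rho_{j-1}=\sum_{a\in\cA_j}c_a\hat a+\rho_j+\kappa\Sigma^{-1}F_j^{-1}\rho_{j-1}.
\]

Summing over $j$ and applying $\pi\Sigma^{1/2}$, we obtain
\[
\theta-\pi\Big(\xi+\sum_{j=0}^Q\sum_{a\in\cA_j}c_aa\Big)=\pi\Sigma^{1/2}\rho_Q+\sum_{j=1}^Q\pi\,\Sigma^{-1/2}(\kappa F_j^{-1})\rho_{j-1}.
\]
By Lemma~\ref{lem:geometry}(1), the first term has norm at most $\norm\Sigma^{1/2}\,n\,2^{-Q}\sigma\le\sigma$. Each matrix $\Sigma^{-1/2}(\kappa F_j^{-1})$ is fixed and has norm at most $16$. So by \eqref{eq:flat}, each of the $d$ coordinates of the $j$th summand is at most $32Q^22^{-j}\sigma$, except with negligible probability. The total error is
\[
O(Q^2\sigma\sqrt d)=O\Big(\frac1{QW}\Big)\le\frac\alpha{4\sqrt k}.\qedhere
\]
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:upper}}

Privacy is Lemma~\ref{lem:privacy}.

\paragraph{Item 1.}
Take $\Theta$ from Lemma~\ref{lem:inZ}, and apply Lemma~\ref{lem:cancel} to the point of $\cZ$ nearest to each of its columns. With probability at least $0.99$, some assignment $c$ gives a matrix within Frobenius distance $\alpha/2$ of $\Theta$. Projecting onto the convex set $\cB$ does not increase this distance, and the risk is $1$-Lipschitz. Hence $\risk_X(\Theta(c))\le r+\alpha/2$.

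The expected total number of atoms is at most $k(Q+1)N\cdot2qn\le\eps n/(WQ^{23})$, and $\ln(2b+1)\le Q$. By Markov's inequality, with probability at least $0.99$ the logarithm of the number of assignments is at most $\eps n/(WQ)$. By Fact~\ref{fact:exp}, with probability at least $0.99$, Step 4 then loses at most $O(1/(WQ))\le\alpha/2$.

\paragraph{Item 2.}
Condition \eqref{eq:conditions} is preserved when $m$ decreases, so we may assume that $m=\red(\cD,r,\zeta)$. The threshold is invariant under rotations, so it suffices to treat $U=I$. Let $X^0\sim\cD^n$, and let $X$ be obtained from it by moving each row by at most $\zeta/d$.

The fraction of $m$-subsets of $X^0$ that are $(r,\,t^2/\sqrt d,\,\zeta)$-redundant for $\cD$ is a U-statistic. Its mean is at least $1/2$ and its variance is at most $m/n$ \cite{Hoe48}. So it is at least $0.1$ with probability at least $0.99$.

Every $\Theta\in\cB$ has Frobenius norm at most $\sqrt k$. Applying Fact~\ref{fact:contraction} to $f$ and to $-f$ therefore gives $\E\sup_\cB|\risk_{X^0}-\risk_\cD|=O(k/\sqrt n)$. So with probability at least $0.99$,
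\[
\sup_\cB|\risk_X-\risk_\cD|\le O(k/\sqrt n)+1/d\le\alpha .
\]

Assume both events. Moving the rows changes a combination of at most $m$ of them, with $\norm c\le1/\zeta$, by at most $\sqrt m/d\le t^2/\sqrt d$. Hence at least a $0.1$ fraction of the $m$-subsets of $X$ are $(r+\alpha,\,2t^2/\sqrt d,\,\zeta)$-redundant for $X$. By item 1, with probability at least $0.95$ the output has $\risk_X\le r+2\alpha$, and thus $\risk_\cD\le r+3\alpha$. The total failure probability is at most $0.07$. \qed

\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $\gamma=t^2/\sqrt d$, and let $\Mc_0$ be the given estimator. Define $\Mc(T)=U^\top\Mc_0(UT)$, where $U$ is a uniformly random orthogonal matrix applied to every point. Then $\Mc$ is also a $(1,\delta)$-DP $(\cD,r,\zeta)$-estimator. It is \emph{equivariant}: for every fixed orthogonal $U$, $\Mc(UT)$ has the same law as $U\Mc(T)$. In particular, the law of its output is invariant under the orthogonal maps that fix all the input points. We write $P_V$ for the orthogonal projection onto a subspace $V\subseteq\R^d$.

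\paragraph{The experiment.}
Draw $T=(x_1,\dots,x_m)\sim\cD^m$. If $T$ is not $(r+\alpha,\gamma,\zeta)$-redundant, fix a partition that witnesses this. Otherwise, fix the partition into singletons. Let $V=\Span(T)$, and let $w_0,\dots,w_m$ be a uniformly random orthonormal system in $V^\perp$. Let $T'$ consist of the points
\[
x'_i=\frac{x_i+\zeta w_i}{\sqrt{1+\zeta^2}},\qquad i\in[m].
\]
Then $x'_i\in\cS_d$ and $\norm{x'_i-x_i}\le\zeta$. Put
\[
V'=\Span(T'),\qquad Y=\Mc(T'),\qquad\Theta=P_VP_{V'}Y\in\cB .
\]
We show that with probability more than $1/2$, $\Theta$ satisfies both items of Definition~\ref{def:red}, at level $r+\alpha$, for the chosen partition. This cannot happen when $T$ is not redundant, so the theorem follows.

\paragraph{The risk of $\Theta$.}
By Definition~\ref{def:estimator}, $\risk_\cD(Y)\le r$ with probability at least $0.9$. Write $Y-\Theta=Z_1+Z_2$, where
\[
Z_1=(I-P_{V'})Y,\qquad Z_2=(I-P_V)P_{V'}Y .
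\]
Given $T'$, the law of $Z_1$ is invariant under the orthogonal maps of $(V')^\perp$. Given $T$, the law of $Z_2$ is invariant under the orthogonal maps of $V^\perp$, because the $w_i$ are uniformly random. Both spaces have dimension at least $d/2$, and all columns have norm at most $1$. So $\E\norm{Z_j^\top x}^2\le2k/d$ for $j=1,2$ and every unit vector $x$. As $f$ is $1$-Lipschitz,
\[
\E\,|\risk_\cD(Y)-\risk_\cD(\Theta)|\le2\sqrt{2k/d}\le\alpha/10 .
\]
By Markov's inequality, $\risk_\cD(\Theta)\le r+\alpha$ with probability at least $0.8$.

\paragraph{Deleting a group.}
Fix $T$, the vectors $w_i$, a group $G$, and a column index. Let $V'_G=\Span\{x'_i:i\notin G\}$, and let $E_G$ be its orthogonal complement in $V'$. It has dimension at most $t$. Let $T''$ be obtained from $T'$ by replacing each point of $G$ with $w_0$. Then $E_G$ is orthogonal to $\Span(T'')$.

Let $y''$ be the chosen column of $\Mc(T'')$. Its component in $\Span(T'')^\perp$ has norm at most $1$ and a uniformly random direction, in a space of dimension at least $d/2$. By the standard bound on spherical caps, $\Pr[|\ip{y'',u}|>s]\le2e^{-ds^2/4}$ for each unit vector $u\in E_G$. Taking $s=\gamma/\sqrt t$ and a union bound over an orthonormal basis of $E_G$,
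\[
\Pr\big[\norm{P_{E_G}y''}>\gamma\big]\le2te^{-t^3/4}\le t\,8^{-t}.
\]
The datasets $T'$ and $T''$ differ in at most $t$ rows. So the same column $y$ of $Y$ satisfies
\[
\Pr\big[\norm{P_{E_G}y}>\gamma\big]\le e^t(t\,8^{-t}+t\delta)\le2t(e/8)^t .
\]
There are at most $mk\le2^{t-15}$ pairs of a group and a column. Hence with probability at least $0.99$, we have $\norm{P_{E_G}y}\le\gamma$ for all of them.

Assume this event, and write $P_{V'_G}y=\sum_{i\notin G}c_i(x_i+\zeta w_i)$. The component of this vector in $V^\perp$ has norm $\zeta\norm c$, so $\norm c\le1/\zeta$. The corresponding column $\theta=P_VP_{V'}y$ of $\Theta$ satisfies
\[
\Big\lVert\theta-\sum_{i\notin G}c_ix_i\Big\rVert=\norm{P_VP_{E_G}y}\le\gamma .
\]
So every column of $\Theta$ is $(\gamma,\zeta)$-spanned by $T\setminus G$, for every group $G$. Both items of Definition~\ref{def:red} thus hold with probability at least $0.79$. \qed

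\begin{thebibliography}{TCKMS22}\small

\bibitem[AD20]{AD20} H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

\bibitem[AL22]{AL22} H.~Ashtiani and C.~Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.

\bibitem[BGSUZ21]{BGSUZ21} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman, and L.~Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.

\bibitem[Bha97]{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[BHS23]{BHS23} G.~Brown, S.~Hopkins, and A.~Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.

\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

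\bibitem[CMS11]{CMS11} K.~Chaudhuri, C.~Monteleoni, and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR} 12, 2011.

\bibitem[CP15]{CP15} M.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

\bibitem[CXZ24]{CXZ24} T.~Cai, D.~Xia, and M.~Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820.

\bibitem[DJYZZ24]{DJYZZ24} Y.~Dagan, M.~Jordan, X.~Yang, L.~Zakynthinou, and N.~Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024.

\bibitem[DKSS23]{DKSS23} T.~Dick, A.~Kulesza, Z.~Sun, and A.~T.~Suresh. Subset-based instance optimality in private estimation. ICML 2023.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

\bibitem[dN25]{dN25} T.~d'Orsi and G.~Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.

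\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.

\bibitem[DS26]{DS26} J.~D\"ungler and A.~Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419.

\bibitem[DTTZ14]{DTTZ14} C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC 2014.

\bibitem[GLSUZ26]{GLSUZ26} R.~Gaucher, E.~Linder, A.~Smith, J.~Ullman, and L.~Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

\bibitem[HLY21]{HLY21} Z.~Huang, Y.~Liang, and K.~Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.

\bibitem[Hoe48]{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.

\bibitem[KP86]{KP86} R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103, 1986.

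\bibitem[LKJO22]{LKJO22} X.~Liu, W.~Kong, P.~Jain, and S.~Oh. DP-PCA: statistically optimal and differentially private PCA. NeurIPS 2022.

\bibitem[LP12]{LP12} Y.~Lim and M.~P\'alfia. Matrix power means and the Karcher mean. \emph{J. Funct. Anal.} 262, 2012.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS 2007.

\bibitem[MY26]{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

\bibitem[NEN26]{NEN26} T.~D.~Nguyen, A.~Ene, and H.~L.~Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454.

\bibitem[NRS07]{NRS07} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

\bibitem[PTU24]{PTU24} N.~Peter, E.~Tsfadia, and J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.

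\bibitem[SS21]{SS21} V.~Singhal and T.~Steinke. Privately learning subspaces. NeurIPS 2021.

\bibitem[Tal90]{Tal90} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 1990.

\bibitem[TCKMS22]{TCKMS22} E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour, and U.~Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.

\bibitem[Tro08]{Tro08} J.~Tropp. On the conditioning of random subdictionaries. \emph{Appl. Comput. Harmon. Anal.} 25, 2008.

\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem[Tsf24]{Tsf24} E.~Tsfadia. On differentially private subspace estimation in a distribution-free setting. NeurIPS 2024. arXiv:2402.06465.

\bibitem[Tyl87]{Tyl87} D.~Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 1987.

\bibitem[VV16]{VV16} G.~Valiant and P.~Valiant. Instance optimal learning of discrete distributions. STOC 2016.

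\end{thebibliography}

\end{document}
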